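\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\mH}{\mathbb H}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\sT}{\mathsf T}
\newcommand{\sE}{\mathsf E}
\newcommand{\Ent}{\operatorname{Ent}}
\allowdisplaybreaks

\title[Optimal accuracy of slow manifold reduction]{Optimal Accuracy of Slow Manifold Reduction for Parabolic Multiscale Stochastic Systems in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it AMS Subject Classification (2020):} 60H15, 37L25, 35B25, 60G35}
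\thanks{{\it Keywords:} Slow-fast systems, approximate slow manifolds, lower bounds, nonlinear filtering.}

\begin{document}

\begin{abstract}
Qiao reduced slow-fast systems with Lipschitz interactions and additive noise to an exponentially attracting random manifold, assuming that the slow operator generates a group. We determine how accurate such a reduction can be when that operator is instead self-adjoint and nonpositive. Firstly, for $K$ above an explicit threshold and after a time of order $1/\e$, the fast variable is a $K$-Lipschitz random function of the slow one up to a relative error $e^{-c/\e^2}$, for every $c$ below an explicit constant $\kappa(K)$. No spectral gap is needed. Secondly, this constant is optimal. For every $c>\kappa(K)$, under a spectral condition which holds for the Laplacian on $\mR^d$ with scalar fast damping, we construct nonlocal interactions for which this error cannot be attained, whatever the noise and however long one waits. The case $K=\infty$ covers arbitrary functions. Finally, for signals bounded in mean square and observed after the waiting time, the reduced filter is accurate for a time of order $\e^{-2}$. In an example with degenerate noise, every filter initialized from the slow variable alone fails within a time of this order.
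\end{abstract}

\maketitle

\section{Introduction}

Let $\mH^1,\mH^2$ be real separable Hilbert spaces. This paper concerns the slow-fast system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x=Ax+F(x,y)+\sigma_1\dot W_1,\\[1mm]
\dot y=\frac1\e By+\frac1\e G(x,y)+\frac{\sigma_2}{\sqrt\e}\dot W_2
\end{array}\right.
\end{equation}
for $z=(x,y)\in\mH^1\times\mH^2$. Here $W_1,W_2$ are independent two-sided Brownian motions with trace class covariances $\Sigma_1,\Sigma_2$. The interactions $F,G$ have Lipschitz constant $L$, the operator $B$ dissipates at a rate $\gamma>L$, and $\e>0$ is small.

Qiao \cite{q} studied \eqref{sys} when $A$ generates a group. For every $\mu\in(0,\gamma-L)$ and small $\e$, \cite[Theorem 4.3]{q} gives a Lipschitz random invariant manifold $y=H^\e(\omega,x)$ which tracks all solutions exponentially. In particular,
\begin{equation}\label{track}
\|y_t-H^\e(\theta_t\omega,x_t)\|\le C(\omega)\,e^{-\mu t/\e}\,(1+\|z_0\|),\qquad t\ge0 .
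\end{equation}
The reduced system and the reduced filter of \cite{q} both rest on this tracking. The group assumption admits wave operators, but it excludes the Laplacian. We ask how small the left side of \eqref{track} can be made when the slow equation is parabolic.

Let us review what is known. Random invariant manifolds for coupled systems whose slow part can be solved backward in time were constructed in \cite{ccl,ss,fld}. Qiao-Zhang-Duan \cite{qzd} used them to reduce nonlinear filters in finite dimensions, as an alternative to the homogenized filter of Imkeller-Namachchivaya-Perkowski-Yeong \cite{inpy}. For deterministic systems with a parabolic slow part, Hummel-Kuehn \cite{hk} constructed slow manifolds over the low modes of $A$ under a spectral gap condition; see also \cite{ks1}. Kuehn-Lehner-Sulzbach \cite{kls} avoided that condition for a linear system. Engel-Hummel-Kuehn \cite{ehk} gave an example in which an invariant graph over the whole slow space exists outside a countable set of resonant $\e$. Recently, Kuehn-Sulzbach \cite{ks2} built approximate slow manifolds by expansions. They noted that, without a splitting of the slow variable, their estimate generally stops at a fixed power of $\e$.

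The closest results belong to the theory of a single parabolic equation. There, attractors are known to lie very near Lipschitz graphs over finitely many modes \cite{fmt,dt,pr}. In the other direction, Eden-Kalantarov-Zelik \cite{ekz} excluded Lipschitz inertial manifolds in the absence of a gap, by constructing two trajectories on an attractor at distance $O(e^{-\alpha t^2})$; see also \cite{z}. We know of no earlier matching upper and lower bounds for the accuracy of a graph for \eqref{sys} with a parabolic slow part, even without noise.

In this paper $A$ is self-adjoint and nonpositive. For $\frac{L}{\gamma-L}<K\le\infty$ put
\begin{equation}\label{kappa}
\kappa(K):=\frac{2}{L^2}\int_0^{\gamma-L-L/K}\mu\Big(1-\frac{L}{\gamma-\mu}\Big)^2d\mu .
\end{equation}
Firstly, for finite $K$ and $c<\kappa(K)$, we construct a random graph with Lipschitz constant $K$ such that every solution satisfies
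\begin{equation}\label{intro}
\|y_t-H^\e(\theta_t\omega,x_t)\|\le e^{-c/\e^2}\|z_{t-t_\e}\|,\qquad t\ge t_\e:=\frac{2\gamma}{L^2\e}
\end{equation}
(Theorem \ref{upper}). The graph is not claimed to be invariant. Secondly, let $c>\kappa(K)$. If the spectrum of $A$ is dense enough and $-\gamma$ is an eigenvalue of $B$, we construct $F,G$, independent of $\e$, for which no such graph attains the relative error $e^{-c/\e^2}$ (Theorem \ref{lower}). This holds for every small $\e$, every noise path and every waiting time. Thus $\kappa(K)$ is the exact threshold for this class of systems, and \eqref{track} fails. For $K=\infty$ the graph is arbitrary, and the threshold is
\[
\kappa(\infty)=\frac{\gamma^2}{L^2}+\frac{4\gamma}{L}-5-\Big(\frac{4\gamma}{L}+2\Big)\log\frac\gamma L .
\]
Finally, for signals which are bounded in mean square and have run for the time $t_\e$, the reduced filter has error $O(e^{Ct-c/\e^2})$ for every $c<\kappa(K)$ (Theorem \ref{filup}). An example with degenerate noise shows that no filter initialized from the slow variable can improve either the constant $\kappa(\infty)$ or the order $\e^{-2}$ of the time horizon (Theorem \ref{fillow}).

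Some comments on the techniques and their origin are in order. The upper bound uses the Dirichlet quotient estimate from the theory of backward uniqueness \cite{an,bt}. In \cite{q} the weight $e^{\mu t/\e}$ has a fixed rate $\mu$. We let $\mu$ sweep through $(0,\gamma-L)$ at the least speed for which a quadratic form in both variables is monotone, and this produces \eqref{kappa}. Passing from an estimate for pairs of solutions to a graph by Lipschitz extension is a known device \cite{fmt,pr}. The lower bound takes two ideas from \cite{ekz}: the difference of two solutions is pushed to ever higher modes, and a few low modes serve as a clock. We replace the successive rotations of \cite{ekz} by a nearly Gaussian packet travelling through the spectrum, which is extremal for our upper bound. Along the way the difference is handed over to the fast variable, until the two slow components coincide exactly.

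Sections \ref{pre} and \ref{fra} contain the tools and the hypotheses. The upper bound is proved in Section \ref{up} and the lower bound in Section \ref{low}. Filtering is treated in Section \ref{fil}, and Section \ref{exa} gives examples. Section \ref{con} discusses the scope of the results, and the Appendix proves an extension lemma.

The letter $C$ stands for positive constants which may change from line to line and never depend on $\e$.

\section{Preliminaries}\label{pre}

\subsection{Notation and terminology}
We give $\mH:=\mH^1\times\mH^2$ the norm $\|z\|=\|x\|+\|y\|$. Let $J_\rho:\mH\to\mH$ retract each of the two components radially onto the ball of radius $\rho$. Then $J_\rho$ is $1$-Lipschitz and
\begin{equation}\label{retr}
\|J_\rho z\|\le2\rho,\qquad \|J_\rho z-J_{\rho'}z\|\le2|\rho-\rho'|,\qquad \|J_\rho z-J_\rho(sz)\|\le2\rho(1-s)
\end{equation}
for $0\le s\le1$. For $\phi:\mH^1\to\mR$, let $\|\phi\|$ be the sum of its supremum norm and its Lipschitz constant. For probability measures on $\mH^1$ set
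\[
d(\pi,\pi'):=\sup_{\|\phi\|\le1}|\pi(\phi)-\pi'(\phi)|.
\]
We write $\Ent$ for relative entropy, and recall from \cite[Lemmas 2.5 and 2.6]{ts} the inequalities of Pinsker and Bretagnolle-Huber,
\begin{equation}\label{ent}
\int|dP-dP'|\le\sqrt{2\Ent(P|P')},\qquad \int\min(dP,dP')\ge\tfrac12e^{-\Ent(P|P')}.
\end{equation}

\subsection{Random graphs}
Let $\Omega$ be a measurable space.

\begin{definition}
For $K<\infty$, a \emph{$K$-graph} is a map $H:\Omega\times\mH^1\to\mH^2$ which is $K$-Lipschitz in its second variable. An \emph{$\infty$-graph} is an arbitrary map $\Omega\times\mH^1\to\mH^2$.
\end{definition}

We shall need a measurable form of Kirszbraun's theorem. It is proved in the Appendix.

\begin{lemma}\label{kir}
Let $E,E'$ be separable Hilbert spaces. Let $\xi_j:\Omega\to E$ and $\xi'_j:\Omega\to E'$, $j\ge1$, be measurable, with $\|\xi'_i-\xi'_j\|\le\|\xi_i-\xi_j\|$ for all $i,j$. Then there is a measurable $\Theta:\Omega\times E\to E'$, $1$-Lipschitz in its second variable, such that $\Theta(\omega,\xi_j(\omega))=\xi_j'(\omega)$ for all $j$ and $\omega$.
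\end{lemma}

\section{Framework}\label{fra}

Our first hypothesis replaces the group hypothesis $(\mathbf H_1)$ of \cite{q}. The others are as in that paper, where $\gamma$ is called $\gamma_2$.

\begin{itemize}
\item[$(\mathbf H_1')$] $A=-S$, where $S$ is self-adjoint and nonnegative.
\item[$(\mathbf H_2)$] $B$ generates a strongly continuous semigroup with $\|e^{Bt}\|\le e^{-\gamma t}$.
\item[$(\mathbf H_3)$] $F:\mH\to\mH^1$ and $G:\mH\to\mH^2$ are $L$-Lipschitz and vanish at $0$.
\item[$(\mathbf H_4)$] $\gamma>L>0$.
\end{itemize}
The lower bounds also use the following condition, for a suitable $\delta>0$.
\begin{itemize}
\item[$(\mathbf D_\delta)$] For every $n\ge1$ the spectral projection of $S$ for $[(n-1)\delta,n\delta)$ is nonzero, and $-\gamma$ is an eigenvalue of $B$.
\end{itemize}

It is convenient to define solutions for every noise path. Let $\Omega:=C(\mR,\mH)$ and $\theta_t\omega:=\omega(t+\cdot)$. Let $\mP$ be the law of the stationary Ornstein-Uhlenbeck process
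\[
(\omega_1(t),\omega_2(t))=\Big(\sigma_1\int_{-\infty}^te^{(A-1)(t-r)}dW_1(r),\ \frac{\sigma_2}{\sqrt\e}\int_{-\infty}^te^{B(t-r)/\e}dW_2(r)\Big),
\]
which has continuous paths \cite{dpz}. The stochastic convolutions of \eqref{sys} over $[s,t]$ are then
\[
N_{s,t}(\omega):=\Big(\omega_1(t)-e^{A(t-s)}\omega_1(s)+\int_s^te^{A(t-r)}\omega_1(r)dr,\ \ \omega_2(t)-e^{B(t-s)/\e}\omega_2(s)\Big).
\]

\begin{definition}
A \emph{solution for $\omega$} on an interval is a continuous function $z=(x,y)$ such that, for all $s\le t$ in that interval,
\[
z_t=\Big(e^{A(t-s)}x_s+\int_s^te^{A(t-r)}F(z_r)dr,\ \ e^{\frac B\e(t-s)}y_s+\frac1\e\int_s^te^{\frac B\e(t-r)}G(z_r)dr\Big)+N_{s,t}(\omega).
\]
\end{definition}

By Picard iteration and the Gronwall inequality, each $z_0$ has a unique forward solution $\varphi^\e(t,\omega)z_0$. On bounded intervals it depends continuously on $z_0$ and on $N_{0,\cdot}(\omega)$ in the uniform norm. Since $N_{s,t}(\theta_r\omega)=N_{s+r,t+r}(\omega)$, the map $\varphi^\e$ is a cocycle.

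For $0\le\mu<\gamma-L$ set
\[
k(\mu):=\frac{L}{\gamma-L-\mu},\qquad \ell(\mu):=L(1+k(\mu)),\qquad I(\mu):=\int_0^\mu\frac{2m}{\ell(m)^2}\,dm .
\]
Then $\kappa(k(\mu))=I(\mu)$. The number $k(\mu)$ is the limit, as $\e\to0$, of the Lipschitz bound in \cite[Theorem 4.3]{q}.

\section{Reduction on an approximate manifold}\label{up}

We first compare two solutions, and then build the graph.

\subsection{An estimate for pairs of solutions}

\begin{lemma}\label{pair}
Suppose that $(\mathbf H_1')$ and $(\mathbf H_2)$--$(\mathbf H_4)$ hold. Let $k(0)<K<\infty$ and $0<c<\kappa(K)$. There is $\e_0=\e_0(\gamma,L,K,c)>0$ such that, for $\e\le\e_0$, the difference $w=(u,v)$ of two solutions for the same $\omega$ on $[0,t_\e]$ satisfies
\[
\|v_{t_\e}\|^2\le K^2\|u_{t_\e}\|^2+e^{-2c/\e^2}\big(\|u_0\|^2+\|v_0\|^2\big).
\]
\end{lemma}

\begin{proof}
Choose $\mu\in(0,\gamma-L)$ and $\eta>0$ with $\bar k:=k(\mu)<K$ and $I(\mu)>(1+\eta)c$.

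\emph{Step 1. A priori bounds.} Put $a:=\|u\|$, and define $b$ by
\begin{equation}\label{beq}
\e\dot b=-(\gamma-L)b+La,\qquad b_0=\|v_0\| .
\end{equation}
We have $\|v_t\|\le e^{-\gamma t/\e}\|v_0\|+\frac L\e\int_0^te^{-\gamma(t-r)/\e}(a_r+\|v_r\|)dr$, and $b$ satisfies the corresponding equality. Hence $\|v\|\le b$. So $u$ is a mild solution of $\dot u=-Su+f$, where $f$ is continuous and $\|f\|\le L(a+b)$.

Now $b_t\le b_0+k(0)\sup_{[0,t]}a$ and $a_t\le a_0+L\int_0^t(a+b)dr$. The Gronwall inequality and $\|S^{1/2}e^{-St}\|\le t^{-1/2}$ give
\begin{equation}\label{apriori}
\sup_{[0,1]}(a+b)+\|S^{1/2}u_1\|\le C\|w_0\| .
\end{equation}
By maximal $L^2$-regularity for self-adjoint operators, $\dot u$ and $Su$ are square integrable on $[1,t_\e]$. There $\|S^{1/2}u\|^2$ is absolutely continuous, with derivative $2\langle Su,\dot u\rangle$.

\emph{Step 2. A monotone quantity.} Let $m$ solve
\[
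\dot m=\tfrac12(1+\eta)\,\e\,\ell(m)^2,\qquad m(1)=0,
\]
up to the time $t_1$ at which $m=\mu$. Since $\ell\ge L$, we have $t_1\le1+2\mu/(L^2\e)\le t_\e$ for small $\e$. Put $\lambda:=m/\e$ and $\Phi(t):=\int_1^t\lambda\,dr$. Then
\begin{equation}\label{Phi}
\Phi(t_1)=\frac{I(\mu)}{(1+\eta)\e^2}.
\end{equation}
On $[1,t_1]$ we write $k=k(m)$, $\ell=\ell(m)$ and $DX:=\dot X+2\lambda X=e^{-2\Phi}\frac{d}{dt}(e^{2\Phi}X)$. By \eqref{beq},
\begin{equation}\label{Db}
D(b^2)=\frac{2L}{\e}\Big(ab-\frac{b^2}{k}\Big)\le\frac L\e\Big(ka^2-\frac{b^2}{k}\Big).
\end{equation}
Set $V:=\|S^{1/2}u\|^2-\lambda a^2$. Since $\dot u=-(S-\lambda)u-\lambda u+f$,
\begin{align}
DV&=-2\|(S-\lambda)u\|^2+2\langle(S-\lambda)u,f\rangle-\dot\lambda a^2\notag\\
&\le\tfrac12L^2(a+b)^2-\tfrac12(1+\eta)\ell^2a^2 .\label{DV}
\end{align}
Consider
\[
Q:=2V+(1+\eta)\,\e\,\ell\,b^2 .
\]
We combine \eqref{Db} and \eqref{DV}, using $\ell=L(1+k)$ and $|\dot\ell|\le C\e$, to get
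\[
DQ\le L^2(a+b)^2-(1+\eta)L^2\Big[(1+k)a^2+\Big(1+\frac1k\Big)b^2\Big]+C\e^2b^2 .
\]
The square bracket is at least $(a+b)^2$, so $DQ\le0$ for small $\e$. By \eqref{apriori},
\begin{equation}\label{Vb}
2e^{2\Phi}V\le e^{2\Phi}Q\le Q(1)\le C\|w_0\|^2\qquad\text{on }[1,t_1].
\end{equation}

\emph{Step 3. The cone.} Set $P:=b^2-K^2a^2$. We have
\[
D(a^2)=-2V+2\langle f,u\rangle\ge-2V-L(3a^2+b^2).
\]
Together with \eqref{Db} and $k\le\bar k$, this gives
\[
DP\le-\beta b^2+\Big(\frac{L\bar k}{\e}+3K^2L\Big)a^2+2K^2V,\qquad\beta:=\frac{L}{\e\bar k}-K^2L .
\]
Because $K>\bar k$, for small $\e$ we have $\beta\ge1$ and the coefficient of $a^2$ is at most $\beta K^2$. Hence, by \eqref{Vb},
\[
\frac d{dt}(e^{2\Phi}P)\le-\beta e^{2\Phi}P+C\|w_0\|^2 .
\]
As $P(1)\le C\|w_0\|^2$, we conclude that
\[
\|v_{t_1}\|^2\le K^2\|u_{t_1}\|^2+Ce^{-2\Phi(t_1)}\|w_0\|^2 .
\]
We apply this estimate on $[t_\e-t_1,t_\e]$ in place of $[0,t_1]$. Iterating \eqref{apriori} gives $\|w_{t_\e-t_1}\|\le e^{C/\e}\|w_0\|$. The lemma now follows from \eqref{Phi} and $I(\mu)>(1+\eta)c$.
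\end{proof}

\subsection{The approximate manifold}

\begin{theorem}[An approximate random slow manifold]\label{upper}
Suppose that $(\mathbf H_1')$ and $(\mathbf H_2)$--$(\mathbf H_4)$ hold. Let $k(0)<K<\infty$ and $0<c<\kappa(K)$. For $\e\le\e_0(\gamma,L,K,c)$ there is a measurable $K$-graph $H^\e$, depending on $\omega$ only through $\omega|_{[-t_\e,0]}$, such that
\begin{equation}\label{main}
\|y_t-H^\e(\theta_t\omega,x_t)\|\le e^{-c/\e^2}\|z_{t-t_\e}\|
\end{equation}
for every $\omega$, every $t$ and every solution $z$ for $\omega$ on $[t-t_\e,t]$.
\end{theorem}

\begin{proof}
Write $(X,Y)(\omega,z):=\varphi^\e(t_\e,\theta_{-t_\e}\omega)z$, and let $(z^j)$ be a dense sequence in $\mH$. Equip $\Omega$ with the $\sigma$-algebra generated by $\omega|_{[-t_\e,0]}$. By Lemma \ref{pair}, we may apply Lemma \ref{kir} with the Hilbert sum $E=\mH^1\oplus\mH^1\oplus\mH^2$ and
\[
\xi_j=\big(KX(\cdot,z^j),\,e^{-c/\e^2}z^j\big),\qquad\xi'_j=Y(\cdot,z^j).
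\]
By continuity, $Y(\omega,z)=\Theta(\omega,KX(\omega,z),e^{-c/\e^2}z)$ for all $z$. Define $H^\e(\omega,x):=\Theta(\omega,Kx,0)$. This is a $K$-graph, and
\[
\|Y(\omega,z)-H^\e(\omega,X(\omega,z))\|\le e^{-c/\e^2}\|z\| .
\]
Replacing $(\omega,z)$ by $(\theta_t\omega,z_{t-t_\e})$ gives \eqref{main}.
\end{proof}

\begin{remark}
The theorem also holds when $e^{At}=U_te^{-St}$, where $U_t$ is a strongly continuous unitary group commuting with $S$. One applies the proof of Lemma \ref{pair} to $U_{-t}u_t$. It fails for general contraction semigroups, as Example \ref{transport} shows.
\end{remark}

\section{A lower bound for every graph}\label{low}

Throughout this section we fix $\gamma>L>0$, $K\in(k(0),\infty]$ and $c>\kappa(K)$, with the convention $\infty\cdot0=0$. We first construct a curve which nearly attains equality in the proof of Lemma \ref{pair}. Then we realize it as the difference of two solutions of an autonomous system.

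\subsection{A packet travelling through the spectrum}

The curve is described by three functions of the slow time $\tau=\e t$. Its decay rate is $m/\e$, the fast component carries the fraction $q$ of its norm, and the slow component has spectral width $\nu$.

\begin{lemma}\label{prof}
There is $L_0\in[L/2,L)$ with the following property. For every $\nu_0>0$ there are $\tau_0,m_0>0$ and smooth functions $m,q,\nu$ on $(-\infty,0]$, with values in $[0,\gamma]$, $[0,1]$ and $(0,\infty)$ respectively, such that:
\begin{itemize}
\item[(a)] $m,q,\nu$ are constant on $(-\infty,-\tau_0]$, and $m=0$ there. Moreover $q=1$ near $0$, and $\nu\le\nu_0$ wherever $m\le m_0$.
\item[(b)] $0\le m'\le\nu^2/2$, \ $(1-q)\nu\le L_0$ \ and \ $(\gamma-m)q\le L_0$.
\item[(c)] For some $\tau_*<0$ we have $q(\tau_*)>K(1-q(\tau_*))$ and $\int_{-\infty}^{\tau_*}m\,d\tau<c$. If $K=\infty$, then also $\int_{-\infty}^0m\,d\tau<c$.
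\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta>0$ be small and $L_0:=L-\eta$. Let $\vartheta$ be the convolution of the concave function $\min(\cdot,1)$ with a smooth even probability density supported in $[-\eta,\eta]$. Then $\vartheta$ is nondecreasing and $\vartheta(\xi)\le\min(\xi,1)$, with equality for $|\xi-1|\ge\eta$. For $0\le m<\gamma$ put
\[
\hat q(m):=\vartheta\Big(\frac{L_0}{\gamma-m}\Big),\qquad\hat\nu(m):=\frac{L_0}{1-\hat q(m)+\eta}.
\]
Then $\hat q=1$ near $m_1:=\gamma-L_0/(1+2\eta)$, and $\gamma-L<m_1<\gamma$.

If $K<\infty$, fix $m_*\in(0,\gamma-L)$, independent of $\eta$, with $k(m_*)>K$ and $I(m_*)<c$. If $K=\infty$, put $m_*:=m_1$. As $\eta\to0$, we have $\hat q\to k/(1+k)$ and $\hat\nu^{-2}\to\ell^{-2}$ on $[0,\gamma-L)$, while $\hat\nu^{-2}\to0$ on $[\gamma-L,\gamma)$. By bounded convergence we can fix $\eta$ so that
\begin{equation}\label{strict}
\hat q(m_*)>K(1-\hat q(m_*)),\qquad\int_0^{m_*}\frac{2m}{\hat\nu(m)^2}\,dm<c .
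\end{equation}

Given $\nu_0$, we lower $\hat\nu$ smoothly on $[0,2m_0]$ so that $\hat\nu\le\nu_0$ on $[0,m_0]$, without going below $\min(\nu_0,\inf\hat\nu)$. The integral in \eqref{strict} changes by $O(m_0^2)$, so \eqref{strict} persists for small $m_0$.

Let $\chi_0$ be a smooth step from $0$ to $1$ whose transition takes place on an interval of length $\eta'$. Solve $m'=\chi_0(\tau)\hat\nu(m)^2/2$ with $m=0$ before the step, and translate $\tau$ so that $m(0)=m_1$. Put $q:=\hat q(m)$ and $\nu:=\hat\nu(m)$. Then (a) and (b) hold. Up to the time when $m=m_*$, the integral of $m$ exceeds the integral in \eqref{strict} by at most $\gamma\eta'$. For small $\eta'$ this gives (c). If $K<\infty$ we take that time as $\tau_*$, and if $K=\infty$ we take any $\tau_*<0$ close to $0$.
\end{proof}

Put $\alpha:=(L-L_0)/7$. The Gaussian $\psi(\xi)=e^{-\xi^2}$ satisfies $2\|\xi\psi\|_{L^2}=\|\psi'\|_{L^2}=\|\psi\|_{L^2}$. By truncating it we obtain a smooth $\psi$, supported in some interval $[-\Lambda,\Lambda]$, with
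\[
\max\big(2\|\xi\psi\|_{L^2},\|\psi'\|_{L^2}\big)<(1+\alpha/L)\|\psi\|_{L^2}.
\]
We fix $m,q,\nu$ by applying Lemma \ref{prof} with $\nu_0=\alpha/\Lambda$. The range of $\nu$ is a compact interval $[\nu_-,\nu_+]\subset(0,\infty)$.

For $\lambda\in\mR$ and $\nu\in[\nu_-,\nu_+]$, let $\mathsf p(\lambda,\nu)$ be the sequence $(\psi((n\delta-\lambda)/\nu))_{n\in\mathbb Z}$, normalized in $\ell^2(\mathbb Z)$. The Riemann sums of $\psi^2$, $\xi^2\psi^2$ and $\psi'^2$ converge uniformly in the offset as $\delta\to0$. Also, for a curve $X$ in a Hilbert space, $\|(X/\|X\|)'\|\le\|X'\|/\|X\|$. So we can fix $\delta\in(0,\alpha/5]$ such that, for all these $\lambda$ and $\nu$,
\begin{equation}\label{packet}
\big\|((n\delta-\lambda)\mathsf p_n)_n\big\|\le\Big(1+\frac\alpha L\Big)\frac\nu2,\qquad\|\partial_\lambda\mathsf p\|\le\Big(1+\frac\alpha L\Big)\frac1\nu .
\end{equation}
Increasing $\lambda$ by $\delta$ only shifts the index. Hence each partial derivative of $\mathsf p$ and of $((n\delta-\lambda)\mathsf p_n)_n$ is bounded. Note that $\delta$ depends only on $\gamma,L,K,c$.

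Now let $A,B$ satisfy $(\mathbf H_1')$, $(\mathbf H_2)$ and $(\mathbf D_\delta)$. Choose a unit vector $e_0\in\mH^2$ with $Be_0=-\gamma e_0$. For $n\ge1$ choose a unit vector $e_n\in\mH^1$ in the spectral subspace of $S$ for $[(n-1)\delta,n\delta)$. Set
\[
S':=\delta\big(\lfloor S/\delta\rfloor+1\big)-\sum_{j=1}^3j\delta\,\langle\cdot,e_j\rangle e_j .
\]
Then $\|S-S'\|\le4\delta$. Moreover $S'e_j=0$ for $j=1,2,3$, and $S'e_n=n\delta e_n$ for $n\ge4$. On $\{e_1,e_2,e_3\}^\perp$ we have $S'\ge\delta$.

For $t\le0$ put $\lambda_t:=m(\e t)/\e$, $q_t:=q(\e t)$ and
\[
p_t:=\sum_n\mathsf p_n\big(\lambda_t+2\alpha,\nu(\e t)\big)e_n .
\]
For small $\e$, only indices $4\le n\le C/\e$ occur in this sum. Indeed, such an index satisfies $|n\delta-\lambda_t-2\alpha|\le\Lambda\nu$. If $m\le m_0$, then $\Lambda\nu\le\alpha$, and otherwise $\lambda_t\ge m_0/\e\ge\Lambda\nu_+$. In both cases $n\delta\ge\alpha\ge5\delta$. Thus $p_t$ is a unit vector. Define
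\[
f_t:=(1-q_t)\big(\dot p_t+(S'-\lambda_t)p_t\big)-\dot q_tp_t,\qquad g_t:=\e\dot q_t+(\gamma-m(\e t))q_t .
\]
With $\chi(t):=\min(1,t^+)$, we introduce linear maps on $\mH$ by
\[
\cL_{t,\e}(x,y):=\chi(-t)\big(\langle p_t,x\rangle+\langle e_0,y\rangle\big)\,(f_t,\,g_te_0)\quad(t\le0),\qquad\cL_{t,\e}:=0\quad(t\ge0).
\]
Finally, put $\rho(\e):=\exp(-\e^{-3/2})$ and, for $t\le-1$,
\[
\zeta_t:=\frac{\rho(\e)}2\exp\Big(-\frac1{\e^2}\int_{-\infty}^{\e t}m\,d\tau\Big),\qquad w_t=(u_t,v_t):=\zeta_t\big((1-q_t)p_t,\ q_te_0\big).
\]
Thus $\|w_t\|=\zeta_t\le\rho(\e)/2$.

\begin{lemma}\label{lin}
For all sufficiently small $\e$ the following hold.
\begin{itemize}
\item[(i)] Each of the two components of $\cL_{t,\e}$ has norm at most $L_0+4\alpha$.
\item[(ii)] $\cL_{t,\e}$ is locally Lipschitz in $(t,\e)$, with partial derivatives bounded by $C\e^{-2}$. It is constant in the region $t\le-\tau_0/\e$.
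\item[(iii)] $(\dot u+S'u,\ \e\dot v+\gamma v)=\cL_{t,\e}w$ for $t\le-1$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $0\le\dot\lambda_t=m'(\e t)\le\nu^2/2$. So \eqref{packet} gives
\[
\|\dot p_t\|\le\Big(1+\frac\alpha L\Big)\frac\nu2+C\e,\qquad\|(S'-\lambda_t)p_t\|\le\Big(1+\frac\alpha L\Big)\frac\nu2+2\alpha .
\]
By Lemma \ref{prof}(b), $\|f_t\|\le L_0+3\alpha+C\e$ and $|g_t|\le L_0+C\e^2$. This proves (i).

The quantities $p_t,f_t,g_t$ are functions of $(\e t,\lambda_t,\e)$ with bounded first derivatives, and they are constant for $\e t\le-\tau_0$. For $|t|\le\tau_0/\e$, the partial derivatives of $\e t$ and $\lambda_t$ in $(t,\e)$ are $O(\e^{-2})$. This proves (ii).

Since $\dot\zeta=-\lambda\zeta$, the left side in (iii) equals $\zeta_t(f_t,g_te_0)$. So does the right side, because $\langle p_t,u_t\rangle+\langle e_0,v_t\rangle=\zeta_t$.
\end{proof}

\subsection{The interactions}

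Write $x^{(n)}:=\langle x,e_n\rangle$ and $y^{(0)}:=\langle y,e_0\rangle$. For $j\ge1$, let $\Pi_j$ be the orthogonal projection of $\mH$ onto $\overline{\operatorname{span}}\{e_n:n\ge j\}\times\mR e_0$. The coordinates $x^{(1)},x^{(2)},x^{(3)}$ will store a scale, the time and the value of $\e$.

Put $\sT(\xi):=\delta^{-1}\log\tan(\xi/2)$ for $0<\xi<\pi$, with $\sT=-\infty$ for $\xi\le0$ and $\sT=+\infty$ for $\xi\ge\pi$. On $(0,\pi)$ we have $\sT'=\delta^{-1}\cosh(\delta\sT)$. Let $\e_1,\beta\in(0,1)$ be small constants, and put $\sE(\xi):=\min(\xi^+,\e_1)$. With $\sT=\sT(x^{(2)})$ and $\sE=\sE(x^{(3)})$, define $\Psi=(\Psi_1,\Psi_2):\mH\to\mH$ by
\begin{equation}\label{Psi}
\begin{split}
\Psi(z):={}&\big(\delta\sin(x^{(2)})e_2,\,0\big)+\cL_{\sT,\sE}\,J_{\rho(\sE)}\Pi_4z\\
&+\big(\chi(\sT)L_0\min\{\beta,(x^{(4)}+y^{(0)})^+\}e_4,\,0\big).
\end{split}
\end{equation}
The second term is $0$ when $\sE=0$, and $\cL_{\pm\infty,\sE}$ denote the constant values of $\cL_{t,\sE}$ for large $\pm t$. The third term will be used only in Section \ref{fil}.

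To overcome the noise we make this map homogeneous. Put $M:=20L/\alpha$, $\varsigma:=x^{(1)}/M$ and
\[
\hat\Psi(z):=\varsigma\,\Psi\big(J_5(\Pi_2z/\varsigma)\big)\quad(\varsigma>0),\qquad\hat\Psi(z):=0\quad(\varsigma\le0).
\]
Our interactions are
\begin{equation}\label{FG}
F(z):=(S-S')x+\hat\Psi_1(z),\qquad G(z):=\hat\Psi_2(z).
\end{equation}
They do not depend on $\e$, they are positively homogeneous of degree one, and $Ax+F(z)=-S'x+\hat\Psi_1(z)$.

\begin{lemma}\label{lip}
If $\e_1$ and $\beta$ are small enough, then $F,G$ satisfy $(\mathbf H_3)$.
\end{lemma}

\begin{proof}
Consider the last two terms of \eqref{Psi}. For fixed $(x^{(2)},x^{(3)})$, at least one of them vanishes identically. By Lemma \ref{lin}(i), each component of their sum is $(L_0+4\alpha)$-Lipschitz in $\Pi_4z$.

Now fix $\Pi_4z$. The second term depends on $x^{(2)}$ only while $-\tau_0/\sE\le\sT\le0$. By Lemma \ref{lin}(ii) and \eqref{retr}, its Lipschitz constants in $x^{(2)}$ and in $x^{(3)}$ are at most
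\[
C\sup_{0<\e\le\e_1}\Big(\rho(\e)\e^{-2}\cosh(\delta\tau_0/\e)+\rho'(\e)\Big),
\]
which tends to $0$ with $\e_1$. The third term is $C\beta$-Lipschitz in $x^{(2)}$. We choose $\e_1,\beta$ so that these contributions add up to at most $\alpha$. Then $\Psi_1,\Psi_2$ are Lipschitz with constant $L_0+5\alpha+\delta\le L$, and $\Psi(0)=0$.

For fixed $\varsigma$, the maps $\hat\Psi_i$ have the same Lipschitz constant. For fixed $\Pi_2z$ and $0<\varsigma<\varsigma'$, \eqref{retr} shows that the two values of $\hat\Psi_i$ differ by at most
\[
10L(\varsigma'-\varsigma)+10L\varsigma(1-\varsigma/\varsigma')\le20L(\varsigma'-\varsigma).
\]
They also tend to $0$ with $\varsigma$. So the dependence on $x^{(1)}$ adds at most $20L/M=\alpha$. Since $\|S-S'\|\le4\delta$, the Lipschitz constants of $F$ and $G$ are at most $L_0+6\alpha+5\delta\le L$.
\end{proof}

We fix such $\e_1$ and $\beta$, with $L_0\beta\le4\delta$. Let $U\subset\mH$ be the open set where
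\[
\varsigma>0,\qquad0<x^{(2)}/\varsigma<\pi/2,\qquad0<x^{(3)}/\varsigma<\e_1,\qquad\|\Pi_4z\|<\varsigma\,\rho(x^{(3)}/\varsigma).
\]
On $U$ neither retraction is active, and the third term of \eqref{Psi} vanishes. Put $\cL[z]:=\cL_{\sT(x^{(2)}/\varsigma),\,x^{(3)}/\varsigma}$. Then
\begin{equation}\label{affine}
\hat\Psi(z+w)-\hat\Psi(z)=\cL[z]w\qquad\text{if }w=\Pi_4w\text{ and }z,z+w\in U .
\end{equation}
For $\e<\e_1$, the curve
\[
z^0_t:=\big(Me_1+2\arctan(e^{\delta t})e_2+\e e_3,\ 0\big),\qquad t\in\mR,
\]
is a solution for $\omega=0$, because $\xi=2\arctan(e^{\delta t})$ solves $\dot\xi=\delta\sin\xi$. Along it $\varsigma=1$, $\sT=t$ and $\sE=\e$. For $t\le-1$, both $z^0_t$ and $z^0_t+w_t$ lie in $U$. By \eqref{affine} and Lemma \ref{lin}(iii), $z^0+w$ is a second solution for $\omega=0$ on $(-\infty,-1]$.

\subsection{The lower bound}

\begin{theorem}[Optimality of the constant $\kappa$]\label{lower}
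Let $\gamma>L>0$, $k(0)<K\le\infty$ and $c>\kappa(K)$. There are $\delta,\e_0>0$, depending only on $\gamma,L,K,c$, with the following property. If $A,B$ satisfy $(\mathbf H_1')$, $(\mathbf H_2)$ and $(\mathbf D_\delta)$, then there are $F,G$ satisfying $(\mathbf H_3)$, independent of $\e$ and of the noise, for which the following holds.

For every $\e\le\e_0$ and every $t>0$ there is $\eta>0$ such that, whenever $\omega\in\Omega$ and $R>0$ satisfy
\begin{equation}\label{small}
\sup_{0\le r\le t}\|N_{0,r}(\omega)\|\le\eta R,
\end{equation}
and whichever $K$-graph $H$ is given, some solution for $\omega$ on $[0,t]$ has
\[
\sup_{0\le r\le t}\|z_r\|\le R\qquad\text{and}\qquad\|y_t-H(\theta_t\omega,x_t)\|>R\,e^{-c/\e^2}.
\]
For each $\omega$, \eqref{small} holds for all large $R$. For each $R$, it holds with positive probability.
\end{theorem}

\begin{proof}
Take $F,G$ from \eqref{FG}. Put $R_0:=M+6$ and $t_*:=\tau_*/\e$. By Lemma \ref{prof}(c) we can choose $\e_0<\e_1$ so that, for $\e\le\e_0$, we have $t_*\le-1$ and
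\begin{equation}\label{gap}
\|v_{t_*}\|-K\|u_{t_*}\|=\zeta_{t_*}\big(q(\tau_*)-K(1-q(\tau_*))\big)>2R_0e^{-c/\e^2}.
\end{equation}
If $K=\infty$, then $u_{t_*}=0$.

Fix $\e$ and $t$. We claim that, if $n(\omega):=\sup_{[0,t]}\|N_{0,r}(\omega)\|$ is small enough, there are two solutions for $\omega$ on $[0,t]$, bounded by $R_0$, whose difference at time $t$ is exactly $w_{t_*}$.

Let $\hat z$ be the solution for $\omega$ with $\hat z_0=z^0_{t_*-t}$. As $n(\omega)\to0$, it converges uniformly on $[0,t]$ to $z^0_{t_*-t+\cdot}$. The curve $w$ and the ranges of the maps $\cL_{t',\e'}$ with $\e/2\le\e'\le\e_1$ lie in one finite dimensional space $\operatorname{span}\{e_4,\dots,e_{n'}\}\times\mR e_0$. In this space we solve, backward in time, the linear ordinary differential equation
\[
\Big(\frac{d\hat u}{dr}+S'\hat u,\ \e\frac{d\hat v}{dr}+\gamma\hat v\Big)=\cL[\hat z_r]\hat w,\qquad\hat w_t=w_{t_*},
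\]
for $\hat w=(\hat u,\hat v)$. Its coefficients converge uniformly to those of Lemma \ref{lin}(iii), so $\hat w\to w_{t_*-t+\cdot}$ uniformly. Hence, for small $n(\omega)$, both $\hat z$ and $\hat z+\hat w$ stay in $U$ and are bounded by $R_0$. By \eqref{affine}, $\hat z+\hat w$ is a solution for $\omega$. This proves the claim, say for $n(\omega)\le\eta R_0$.

Since $N$ is linear in $\omega$ and $F,G$ are homogeneous, $sz$ is a solution for $s\omega$ whenever $z$ is a solution for $\omega$ and $s>0$. So \eqref{small} yields two solutions for $\omega$, bounded by $R$, whose difference at time $t$ is $(R/R_0)w_{t_*}$. For a $K$-graph $H$, the sum of their two errors $\|y_t-H(\theta_t\omega,x_t)\|$ is at least
\[
\frac R{R_0}\big(\|v_{t_*}\|-K\|u_{t_*}\|\big)>2Re^{-c/\e^2},
\]
by \eqref{gap}. One of the two solutions is therefore as required.

Finally, $N_{0,\cdot}$ is a centered Gaussian element of the separable Banach space $C([0,t],\mH)$. It charges every ball about the origin, which gives the last assertion.
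\end{proof}

\begin{remark}
With $t=t_\e$, the theorem shows that \eqref{main} fails for $c>\kappa(K)$, for every $K$-graph and every $\omega$. Next take $K=\infty$. If some map $H$ satisfies $\|y_t-H(\theta_t\omega,x_t)\|\le C_t(\omega)(1+\|z_0\|)$ for all $z_0$, then letting $R\to\infty$ gives $C_t(\omega)\ge e^{-c/\e^2}$. So \eqref{track} fails for every $\e\le\e_0$, even with an arbitrarily slow rate of decay.
\end{remark}

\section{Approximate filters and their limits}\label{fil}

\subsection{Nonlinear filtering problems}

A \emph{signal of size at most $R$} is a random pair $(\omega,z)$ such that $\omega$ has law $\mP$, $z$ is almost surely a solution for $\omega$ on $[-t_\e,\infty)$, and $\sup_t\mE\|z_t\|^2\le R^2$. Let $\mH^3$ be a separable Hilbert space, and assume:
\begin{itemize}
\item[$(\mathbf H_5)$] $h:\mH\to\mH^3$ is bounded, with a finite Lipschitz constant $\|h\|_{Lip}$. The process $W_3$ is a cylindrical Brownian motion on $\mH^3$, independent of the signal.
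\end{itemize}
The observation is
\[
r^\e_t=W_3(t)+\int_0^th(z_s)ds,\qquad t\ge0 .
\]
It generates a filtration $\mathcal R^\e_t$, and the filter $\pi^\e_t$ is the conditional law of $x_t$ given $\mathcal R^\e_t$.

Let $H^\e$ be the graph of Theorem \ref{upper}. The reduced system is
\begin{equation}\label{red}
\dot{\tilde x}=A\tilde x+F(\tilde x,\tilde y)+\sigma_1\dot W_1,\qquad\tilde y_t=H^\e(\theta_t\omega,\tilde x_t),\qquad\tilde x_0=x_0 .
\end{equation}
By \eqref{main}, $t\mapsto H^\e(\theta_t\omega,0)$ is locally bounded, so \eqref{red} has a unique mild solution $\tilde z=(\tilde x,\tilde y)$. Let $\mE^\e$ refer to the measure under which $r^\e$ is a cylindrical Brownian motion independent of the signal. Following \cite{q}, the reduced filter is
\[
\tilde\pi^\e_t(\phi):=\frac{\mE^\e[\phi(\tilde x_t)\tilde\Gamma_t|\mathcal R^\e_t]}{\mE^\e[\tilde\Gamma_t|\mathcal R^\e_t]},\qquad\tilde\Gamma_t:=\exp\Big\{\int_0^t\langle h(\tilde z_s),dr^\e_s\rangle-\frac12\int_0^t\|h(\tilde z_s)\|^2ds\Big\}.
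\]

\begin{definition}
A \emph{slow filter} $\hat\pi_t$ is a measurable function of $r^\e|_{[0,t]}$ with values in the probability measures on $\mH^1$. The function may depend on $t$, on $\e$ and on all the coefficients. It may depend on the signal only through the joint law of $(\omega,x_0)$.
\end{definition}

The reduced filter is a slow filter. So is the filter obtained from any other graph for which \eqref{red} is well posed, and so is any averaged filter started from the law of $x_0$.

\subsection{The accuracy of slow filters}

\begin{theorem}[Approximation by the reduced filter]\label{filup}
Suppose that $(\mathbf H_1')$ and $(\mathbf H_2)$--$(\mathbf H_5)$ hold, and let $K,c,\e$ be as in Theorem \ref{upper}. For every signal of size at most $R$ and every $t\ge0$,
\[
\mE\,d(\pi^\e_t,\tilde\pi^\e_t)\le\Big(1+\frac{\|h\|_{Lip}}{\sqrt{2L}}\Big)R\,\exp\Big\{L(1+K)t-\frac c{\e^2}\Big\}.
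\]
\end{theorem}

\begin{proof}
Put $\ell_K:=L(1+K)$ and $\Delta_t:=R\exp(\ell_Kt-c/\e^2)$. By \eqref{main},
\begin{align*}
\|z_t-\tilde z_t\|&\le(1+K)\|x_t-\tilde x_t\|+e^{-c/\e^2}\|z_{t-t_\e}\|\\
&\le\ell_K\int_0^t\|z_s-\tilde z_s\|ds+e^{-c/\e^2}\|z_{t-t_\e}\| .
\end{align*}
The inequalities of Gronwall and Minkowski give $\mE\|z_t-\tilde z_t\|^2\le\Delta_t^2$.

Let $P$ be the joint law of the signal and $r^\e|_{[0,t]}$. Let $\tilde P$ be the same law with $h(\tilde z)$ in place of $h(z)$ as the drift of the observation. By the Bayes formula, $\tilde\pi^\e_t$ is the conditional law of $\tilde x_t$ under $\tilde P$. Given the signal, both drifts are deterministic, so the Cameron-Martin formula yields
\[
\Ent(P|\tilde P)=\frac12\mE\int_0^t\|h(z_s)-h(\tilde z_s)\|^2ds\le\frac{\|h\|_{Lip}^2\Delta_t^2}{4\ell_K}.
\]
Let $P^r,\tilde P^r$ be the two conditional laws of the signal given the observation. The chain rule for entropy gives $\mE\Ent(P^r|\tilde P^r)\le\Ent(P|\tilde P)$. Moreover,
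\[
d(\pi^\e_t,\tilde\pi^\e_t)\le\mE\big[\|x_t-\tilde x_t\|\,\big|\,\mathcal R^\e_t\big]+\int|dP^r-d\tilde P^r| .
\]
We take expectations and apply \eqref{ent} and the Jensen inequality.
\end{proof}

\begin{theorem}[A lower bound for slow filters]\label{fillow}
Let $c>\kappa(\infty)$, and consider the system constructed for Theorem \ref{lower} with $K=\infty$. Suppose that $\Sigma_1e_n=0$ for all $n\ge1$, that $\Sigma_2e_0=0$, and that $(\mathbf H_5)$ holds. There is $C$ such that, for every small $\e$, there are two signals of size at most $C$ and a time $T_\e\in[C^{-1}\e^{-2},C\e^{-2}]$ with the following property. Every slow filter satisfies
\[
\max\mE\,d(\pi^\e_t,\hat\pi_t)\ge C^{-1}e^{-c/\e^2}\quad(1\le t\le T_\e),\qquad\max\mE\,d(\pi^\e_{T_\e},\hat\pi_{T_\e})\ge C^{-1},
\]
where the maximum is over the two signals. Both signals are defined and bounded in mean square on all of $\mR$.
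\end{theorem}

\begin{proof}
\emph{Step 1. The two solutions separate again.} We continue the noiseless solution $z^0+w$ beyond $t=-1$. For small $\e$ we have $q_t=1$ on $[-1,0]$, so that $f_t=0$ and $0\le g_t\le\gamma$ there. By \eqref{Psi}, on this interval $w_t=(0,b_te_0)$ with $\e\dot b=-(\gamma-\chi(-t)g_t)b$. Hence
\[
e^{-\gamma/\e}\zeta_{-1}\le b_0\le\zeta_{-1}\le e^{-1/(C\e^2)} .
\]
For $t\ge0$ we have $w_t=(a_te_4,b_te_0)$, where
\[
b_t=b_0e^{-\gamma t/\e},\qquad\dot a=-4\delta a+\chi(t)L_0\min(\beta,a+b),\qquad a_0=0 .
\]
Here $0\le a\le L_0\beta/(4\delta)\le1$, so $J_5$ remains inactive. For small $\e$ we have $b\le\beta$. By Lemma \ref{prof}(c) it follows that
\[
a_1\ge\tfrac12L_0e^{-4\delta}b_1\ge e^{-c/\e^2}.
\]
Let $T_\e$ be the first time at which $a=\beta$. Since $a_t\le b_0e^{L_0t}$, we have $T_\e\ge C^{-1}\e^{-2}$. On $[1,T_\e]$ we have $\dot a\ge(L_0-4\delta)a\ge L_0a/2$. Therefore $T_\e\le C\e^{-2}$, the function $a$ increases on $[1,T_\e]$, and
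\begin{equation}\label{energy}
\int_0^{T_\e}\|w_t\|^2dt\le C .
\end{equation}

\emph{Step 2. The signals.} Put
\[
Z_t:=\Big(\sigma_1\int_{-\infty}^te^{-S'(t-s)}dW_1(s),\ \omega_2(t)\Big).
\]
The process $W_1$ lives in $\{e_n:n\ge1\}^\perp$. This subspace is invariant under $e^{-S't}$, and $S'\ge\delta$ on it. Thus $Z$ is well defined and $\mE\|Z_t\|^2\le C$. The contraction $e^{(B+\gamma)t}$ fixes $e_0$, so its adjoint does too, and hence $\omega_2(t)\perp e_0$. Therefore $\Pi_1Z_t=0$.

Since $\hat\Psi(z)$ depends only on $\Pi_1z$, the processes $z^0+Z$ and $z^0+w+Z$ are solutions on $\mR$. They are our two signals. As $u_0=0$, they have the same pair $(\omega,x_0)$. So a slow filter is the same function of the observation for both.

\emph{Step 3. A two-point argument.} Let $1\le t\le T_\e$, and let $P_0,P_1$ be the laws of $r^\e|_{[0,t]}$ for the two signals. Conditioning on $Z$ and using \eqref{energy}, we get
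\[
\Ent(P_0|P_1)\le\frac12\|h\|_{Lip}^2\int_0^t\|w_s\|^2ds\le C .
\]
Take $\phi(x):=\frac12\min(1,|x^{(4)}|)$, so that $\|\phi\|\le1$. Then $\pi^\e_t(\phi)$ equals $0$ for the first signal and $a_t/2$ for the second. By \eqref{ent},
\[
\int|\hat\pi_t(\phi)|\,dP_0+\int\Big|\hat\pi_t(\phi)-\frac{a_t}2\Big|\,dP_1\ge\frac{a_t}2\int\min(dP_0,dP_1)\ge\frac{a_t}{4}e^{-C}.
\]
It remains to recall that $a_t\ge e^{-c/\e^2}$ and $a_{T_\e}=\beta$.
\end{proof}

\begin{remark}
When $A$ generates a group, \eqref{track} can be applied from the remote past. It shows that a signal which is bounded in mean square on all of $\mR$ lies on the invariant manifold, so its reduced filter is exact at all times. Theorem \ref{fillow} shows that this exactness can be lost in the parabolic case.
\end{remark}

\section{Examples}\label{exa}

\begin{example}
Let $\mH^1=\mH^2=L^2(\mR^d)$, $A=\Delta$ and $By=-\gamma y$. The spectrum of $S$ is $[0,\infty)$, so $(\mathbf D_\delta)$ holds for every $\delta$. For this fixed pair of operators, $\kappa(K)$ is therefore the exact threshold. For smaller $c$, all $F,G$ satisfying $(\mathbf H_3)$ admit a $K$-graph with \eqref{main} when $\e$ is small. For larger $c$, some $F,G$ admit none. For instance, $\gamma=2L$ gives $\kappa(\infty)=7-10\log2$.
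\end{example}

\begin{example}
Let $\mH^1=\mH^2=L^2((0,\pi)^3)$, $A=d_1\Delta$ and $B=\frac\gamma3\Delta$, with Dirichlet conditions and $d_1>0$. By a theorem of Gauss, every positive integer $8j+3$ is a sum of three odd squares. So $d_1(8j+3)$ is an eigenvalue of $S$ for every $j\ge0$, and $(\mathbf D_\delta)$ holds when $8d_1\le\delta$. Theorem \ref{upper} applies for every $d_1$. Given $c>\kappa(K)$, Theorem \ref{lower} applies once $d_1$ is small enough, independently of $\e$. In Theorem \ref{fillow} the noise may still act on infinitely many modes of each equation.
\end{example}

\begin{example}\label{transport}
Let $\mH^1=\mH^2=L^2(0,\infty)$, and let $e^{At}x=x(\cdot+t)$ be transport with outflow at the origin. Take $By=-\gamma y$, $F=0$ and $G(x,y)=Lx$. All the hypotheses of \cite[Theorem 4.3]{q} hold except the backward bound on $e^{At}$. Given $t\ge2\e$, start two solutions at $0$ and at the unit vector $(\e^{-1/2}\mathbf 1_{(t-\e,t)},0)$. For every $\omega$, their difference has $u_t=0$ and
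\[
v_t(\xi)=L\e^{-3/2}\int_\xi^{\xi+\e}e^{-\gamma s/\e}ds\ge L\e^{-1/2}e^{-2\gamma},\qquad0<\xi<\e .
\]
So every graph has an error of at least $\frac12Le^{-2\gamma}$ for one of them, however small $\e$ is. Thus Theorem \ref{upper} does not extend to all contraction semigroups.
\end{example}

\section{Conclusions}\label{con}

When the slow operator generates a group, the fast variable of \eqref{sys} is asymptotically an exact random function of the slow one \cite{q}. For a general contraction semigroup, the error can remain of order one. For a self-adjoint nonpositive operator, the best relative error which a $K$-graph can guarantee over the class $(\mathbf H_2)$--$(\mathbf H_4)$ is $\exp\{-(\kappa(K)+o(1))/\e^2\}$.

The lower bounds have three limitations. The interactions \eqref{FG} are nonlocal, and we do not know the best accuracy for pointwise nonlinearities. Theorem \ref{lower} concerns estimates which are uniform in the initial value, as \eqref{track} is, and it does not determine the mean error for a fixed initial value under nondegenerate noise. Theorem \ref{fillow} uses degenerate noise, and it does not cover filters whose initialization uses the fast variable.

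\section{Appendix}

\begin{proof}[Proof of Lemma \ref{kir}]
Kirszbraun's theorem \cite{ki,va} states that a $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space.

We first add one fixed point $\xi\in E$ to the family. The sets
\[
O_n(\omega):=\{y\in E':\ \|y-\xi'_j(\omega)\|<\|\xi-\xi_j(\omega)\|+1/n\ \text{ for all }j\le n\}
\]
are open, convex and decreasing in $n$. By Kirszbraun's theorem they have a common point. Hence $d_n:=\inf\{\|y\|:y\in O_n\}$ increases to a finite limit $d_\infty$.

Fix a dense sequence in $E'$. The infimum may be taken along this sequence, so $d_n$ is measurable. Let $y_n$ be the first term of the sequence which lies in $O_n$ and has norm less than $d_n+1/n$. Then $y_n$ is measurable. For $n'\ge n$ the midpoint of $y_n$ and $y_{n'}$ lies in $O_n$, and the parallelogram law gives
\[
\|y_n-y_{n'}\|^2\le4(d_\infty+1/n)^2-4d_n^2\longrightarrow0 .
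\]
The limit $\xi'$ of $(y_n)$ is measurable and satisfies $\|\xi'-\xi'_j\|\le\|\xi-\xi_j\|$ for all $j$. So the pair $(\xi,\xi')$ can be added to the family.

In this way we add, one at a time, the points of a dense sequence in $E$. For each $\omega$ we extend the values at these points by continuity. The resulting map $\Theta$ is measurable in $\omega$ and $1$-Lipschitz in $\xi$, hence jointly measurable. It satisfies $\|\Theta(\omega,\xi)-\xi'_j(\omega)\|\le\|\xi-\xi_j(\omega)\|$ for all $\xi$ and $j$. Taking $\xi=\xi_j(\omega)$ finishes the proof.
\end{proof}

\end{document}
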